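# Sharp Smoothness Thresholds for Oracle-Rate Estimation of Incremental Effects Conditional on All Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional incremental effects describe what happens at a covariate value when the odds of treatment are multiplied by a fixed factor. The guarantees of McClean, Branson and Kennedy for these effects contain a squared propensity score error, which suggests that the propensity score must be smooth. We determine how much smoothness the derivative and contrast effects need when they condition on all $d$ covariates. We assume bounded outcomes, an unknown covariate density bounded above and below, a continuous propensity score with Hölder smoothness $\alpha\ge0$, $\beta$-smooth outcome regressions and a $\gamma$-smooth effect. Positivity is not assumed. For an explicit number $\kappa(\alpha,\beta,d)$, the pointwise oracle rate is attainable if $\kappa>d\gamma/(2\gamma+d)$, and every estimator misses it by a power of $n$ if the inequality is reversed. The case of equality is left open. In particular, if the effect is a polynomial of fixed degree and the propensity score is merely continuous, the threshold for root-$n$ estimation is
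$$\beta=\max\{d/2,\ d^2/(d+6)\}.$$
In that model, the same threshold governs estimation and testing of the variance of the derivative effect. The second term is caused by kinks in the propensity score that the data cannot locate.

## 1 Introduction

Many policies make treatment more or less likely without assigning it to anyone. Incremental interventions model such policies by multiplying the odds of treatment by a factor $\delta$ (Kennedy, 2019). McClean, Branson and Kennedy (2022) used them to define a conditional incremental contrast effect (CICE), a conditional incremental derivative effect (CIDE), and the variance of the CIDE (V-CIDE), which summarizes heterogeneity.

Their Projection-Learner and I-DR-Learner have remainders of the form
$$(\|\widehat\mu-\mu\|+\|\widehat\pi-\pi\|)\,\|\widehat\pi-\pi\|,$$
where $\pi$ is the propensity score and $\mu$ is the outcome regression. A better outcome model does not reduce the squared term. If $\pi$ is $\alpha$-smooth and is estimated at the usual rate $n^{-\alpha/(2\alpha+d)}$, their root-$n$ guarantees need $\alpha>d/2$. They attribute the squared term to the dependence of the intervention on $\pi$. We ask how far these conditions can be weakened by any estimator.

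For the conditional average treatment effect (CATE) under positivity, the answer is known. With a $\beta$-smooth control regression and a $\gamma$-smooth effect, the oracle rate is attainable exactly when $\alpha+\beta\ge d\gamma/(2\gamma+d)$ (Kennedy et al., 2024; Hou and Li, 2026). Liu and Neykov (2026) treat global losses. At $\delta=1$ the CIDE is the conditional covariance of treatment and outcome. Double cross-fitting estimates its average at the root-$n$ rate if $\alpha+\min(\alpha,\beta)>d/2$ (Newey and Robins, 2018; McClean et al., 2024), which still requires $\alpha>d/4$. Schindl et al. (2024) give lower bounds for average incremental effects of continuous exposures, focusing on the size of the increment. None of these results gives the threshold for the CIDE or the CICE.

### 1.1 Contribution and Structure

We find this threshold, apart from its boundary, for all Hölder exponents and dimensions. The effects condition on all covariates, the increments are fixed, the outcome is bounded, and the covariate density is bounded above and below.

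Two features are, to our knowledge, new. First, the propensity score needs no quantitative smoothness. When the effect and both outcome regressions are smooth enough, continuity of $\pi$, with no modulus, gives the oracle rate uniformly over the model. Without continuity, no estimator is uniformly consistent.

Second, outcome smoothness replaces propensity smoothness one for one only up to three derivatives. The model controls the square of a transform of $\pi$, and the square root of a smooth function can have kinks. Our estimator avoids the kinks it can locate, and our lower bound shows that no estimator can correct for the others. This produces the threshold $d^2/(d+6)$.

Section 2 defines the model. Section 3 gives the estimator, and Section 4 gives the lower bound. Section 5 applies both to the V-CIDE in a correctly specified polynomial model. Section 6 discusses what remains open. Proofs are in the appendix.

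### 1.2 Notation

We write $\mathbb P_n$ for a sample average, $|E|$ for the volume of a set and $\|f\|_E=\sup_E|f|$. For $t>0$, let $j$ be the largest integer below $t$. The norm $\|f\|_{C^t}$ is the maximum of the sup norms of the derivatives of order at most $j$ and the $(t-j)$-Hölder constants of those of order $j$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters of the model.

## 2 Estimands and Smoothness Model

### 2.1 Derivative and Contrast Effects

We observe $n$ independent copies of $(X,A,Y)$, with $X\in[0,1]^d$ and $A\in\{0,1\}$. Let
$$\pi(x)=\mathbb P(A=1\mid X=x),\qquad \mu_a(x)=\mathbb E(Y\mid X=x,A=a),$$
and put $\tau=\mu_1-\mu_0$ and $m=\mu_0+\pi\tau$. Fix $\delta_1,\delta_2>0$, and define
$$D(z)=(\delta_1z+1-z)(\delta_2z+1-z),\qquad c_\delta=(\sqrt{\delta_1}+\sqrt{\delta_2})^2,\qquad \theta=c_\delta\frac{\pi(1-\pi)}{D(\pi)}\,\tau .$$
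Under consistency and exchangeability, Propositions 1 and 2 of McClean et al. (2022) identify both effects given $X$. The CIDE at $\delta$ is $\theta/c_\delta$ with $\delta_1=\delta_2=\delta$. The CICE is $(\delta_1-\delta_2)\theta/c_\delta$. We therefore study $\theta$.

**Lemma 1.** *The function $U(z)=(\sqrt{\delta_1\delta_2}\,z-1+z)/\sqrt{D(z)}$ maps $[0,1]$ smoothly onto $[-1,1]$, with $U'>0$. Writing $u=U(\pi)$,*
$$\theta=\tau(1-u^2).\tag{1}$$

The weight $1-u^2$ has its maximum at $\pi^*=1/(1+\sqrt{\delta_1\delta_2})$. For the CIDE, this is the propensity score that the intervention moves to one half. By (1), $\tau u^2=\tau-\theta$ is smooth whenever $\tau$ and $\theta$ are. This constrains $u^2$ but says nothing about the sign of $u$.

### 2.2 The Model and Its Effective Smoothness

Fix $L\ge2$, $\alpha\ge0$, $\beta>0$ and $\gamma\in(0,\infty]$. Let $\mathcal P$ be the set of laws satisfying the following assumptions.

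**Assumption 1 (Boundedness).** The density of $X$ lies in $[1/L,L]$, and $|Y|\le L$.

**Assumption 2 (Nuisance functions).** The propensity score is continuous, and $\|\pi\|_{C^\alpha}\le L$ if $\alpha>0$. Both outcome regressions have versions with $\|\mu_a\|_{C^\beta}\le L$.

**Assumption 3 (Effect).** If $\gamma<\infty$, then $\|\theta\|_{C^\gamma}\le L$. If $\gamma=\infty$, then $\theta$ is a polynomial of degree at most a fixed $p\ge1$.

The propensity score may equal zero or one. Define
$$h=n^{-1/(2\gamma+d)},\qquad \kappa_0=\frac{d\gamma}{2\gamma+d},\qquad \rho_n=n^{-\kappa_0/d},$$
with $h=1$ and $\kappa_0=d/2$ when $\gamma=\infty$. The *oracle rate* $\rho_n$ is the pointwise minimax rate for a regression function in the class of Assumption 3 (Tsybakov, 2009). Note that $nh^d\rho_n^2=1$.

The *effective smoothness* is
$$
\kappa=\begin{cases}\min\{\alpha+\beta,\ \max(2\alpha,\beta)\},&\beta\le\max(2\alpha,3),\\[2pt] 3+(\beta-3)s,&\beta>\max(2\alpha,3),\end{cases}\tag{2}
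$$
where, for $\beta>2$,
$$s=\max\Big\{\frac d{\beta+d},\ \frac{2(\alpha-1)}{\beta-2}\Big\}.$$
In every case $\kappa>\beta d/(\beta+d)$. Consequently,
$$\beta\ge\min(\gamma,d)\quad\Longrightarrow\quad\kappa>\kappa_0.\tag{3}$$

The continuity in Assumption 2 cannot be dropped, even under positivity and with known outcome regressions.

**Proposition 1.** *Let $X$ be uniform, $Y\in\{-1,1\}$, $\mu_0=0$ and $\mu_1=1/2$. Suppose that $\pi$ is only known to be measurable, with $|u|\le1/2$ and $\theta$ constant. Then, for every $n$, every estimator of $\theta$ has worst-case mean absolute error at least $1/16$.*

## 3 Estimating the Effects at the Oracle Rate

The estimator solves a local polynomial estimating equation for $\theta$. Its two nuisance fits are undersmoothed and trained on separate samples, as in Newey and Robins (2018), Kennedy (2023) and McClean et al. (2024). We add a selection step that keeps the regions where $\pi$ is furthest from $\pi^*$. A final median protects against the zeros of $\theta$.

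By (3), replacing $\beta$ with $\min(\beta,\gamma,d)$ preserves the condition $\kappa>\kappa_0$. We make this replacement in the algorithm and its analysis. The constants $J_1,J_2,M,c_0$ depend only on the model parameters and are chosen in Appendix B.

**Algorithm 1.** The inputs are a point $x_0\in[0,1]^d$ and four independent samples $\mathcal D_0,\dots,\mathcal D_3$ of size $n$. Splitting one sample instead changes only constants.

1. **Partition.** Take a cube $W\subseteq[0,1]^d$ of side $h$ containing $x_0$. Divide it into $J_1^d$ equal cubes, called *blocks*. Divide each block into equal *cells* of side $\ell\asymp n^{-1/(\beta+d)}$, each cell into $J_2^d$ equal *subcells*, and each subcell into equal *bins* of side $r\asymp(\log^2n/n)^{1/d}$.

2. **Select.** A subcell is a *candidate* if it does not touch the boundary of its cell. Let $\widehat\pi_S$ be the treated fraction of $\mathcal D_0$ in subcell $S$, or $1/2$ if $S$ is empty. In each cell, retain a candidate maximizing $\mathcal J(\widehat\pi_S)$, where
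$$\mathcal J(z)=\frac{U(z)^2+\eta^2}{1-U(z)^2+\eta^2},\qquad\eta=\ell^{\beta/2}\log n.$$
Let $\Omega_B$ be the union of the retained subcells in block $B$.

3. **Fit the nuisance functions.** In each bin $Q$, use least squares with polynomials of degree at most $M+\lceil\beta\rceil$. Regress $A$ on $X$ in $\mathcal D_1$ to get $\widehat\pi$. Regress $A$ and $Y$ on $X$ in $\mathcal D_2$ to get $\widetilde\pi$ and $\widetilde m$. Use a basis orthonormal for the uniform law on $Q$, and set a fit to zero unless its Gram matrix, divided by $n|Q|$, has eigenvalues in $[1/(2L),2L]$.

4. **Solve in each block.** Let $\varphi$ be the vector of monomials in $(x-x_0)/h$ of degree below $\gamma$, or at most $p$ if $\gamma=\infty$. On $\mathcal D_3$, compute
$$\widehat N=c_\delta(A-\widehat\pi)(Y-\widetilde m),\qquad \widehat T=(\delta_1\delta_2)^A-(\delta_1-1)(\delta_2-1)(A-\widehat\pi)(A-\widetilde\pi),$$
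and $\widehat\Sigma_B=h^{-d}\mathbb P_n(1_{\Omega_B}\varphi\varphi^\top\widehat T)$. If $\lambda_{\min}(\widehat\Sigma_B)\ge c_0$, let $\widehat\theta_B$ be the intercept in $\widehat\Sigma_B^{-1}h^{-d}\mathbb P_n(1_{\Omega_B}\varphi\widehat N)$. Otherwise let $\widehat\theta_B=0$.

5. **Aggregate.** Let $\widehat\theta(x_0)$ be a median of the $\widehat\theta_B$.

**Theorem 1.** *Under Assumptions 1–3, if $\kappa>\kappa_0$, then for all large $n$ Algorithm 1 satisfies*
$$\sup_{P\in\mathcal P}\mathbb E_P|\widehat\theta(x_0)-\theta(x_0)|\lesssim\rho_n.$$

Theorem 1 needs neither positivity nor a smooth covariate density. By (3), it applies whenever the outcome regressions are as smooth as the effect, in any dimension and for any continuous $\pi$. The usual analysis of double cross-fitting bounds the bias by $r^{\alpha+\beta}+r^{2\alpha}$, which does not tend to zero when $\alpha=0$. The improvement comes from the constraint (1) and the selection step.

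## 4 A Matching Lower Bound

**Theorem 2.** *Under Assumptions 1–3, if $\kappa<\kappa_0$, there is $c>0$ such that, for all large $n$,*
$$\inf_{\widehat\theta}\sup_{P\in\mathcal P}\mathbb E_P|\widehat\theta-\theta(x_0)|\ge n^c\rho_n.$$
*This remains true if $X$ is known to be uniform, $Y$ is binary, and $\pi$ lies in any fixed neighborhood of $\pi^*$.*

Theorem 2 shows that the obstruction comes neither from the design nor from poor overlap. For intuition about (2), consider
$$u(x)=\ell^{\beta/2-1}\sqrt{x_1^2+r^2}$$
on a cube of side $\ell$, with $r$ near the spacing $n^{-1/d}$ of the data. Its square is a polynomial of size $\ell^\beta$, so it is compatible with $\beta$-smoothness. The part of $u$ at scale $r$ has mean square $\ell^{\beta-3}r^3$, which exceeds $r^\beta$ when $\beta>3$ and $\ell>r$. The kink cannot be located if $n\ell^{d+\beta}\le1$. For $\alpha>1$, it is $\alpha$-smooth if $\ell^{\beta/2-1}\le r^{\alpha-1}$. The largest cube meeting both conditions has $\ell=r^s$.

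This calculation only bounds the bias of one method. To rule out all methods, we show that signed mixtures of kinks produce a covariance that is nearly invisible at distances beyond $r$.

**Lemma 2.** *Fix an integer $q\ge2$. There are $C<\infty$ and a continuous $\Phi\in L_2(\mathbb R^d)$, with $\Phi(0)=1$, for which the following holds. For every $\varrho\in(0,1)$ there is a signed measure $\Xi$ of total variation at most $C$, on smooth functions $v:[0,1]^d\to\mathbb R$ satisfying*
$$\|v^2\|_{C^q}\le C,\qquad\|v\|_{C^t}\le C\varrho^{-(t-1)_+}\quad(0<t\le q),$$
*such that*
$$\int v(x)v(y)\,\Xi(dv)=\varrho^3\,\Phi\{(x-y)/\varrho\}\quad\text{for all }x,y\in[0,1]^d.$$

The exponent $3$ does not depend on $q$. This is why the formula for $\kappa$ changes at $\beta=3$.

The rest of the proof uses fuzzy hypotheses (Birgé and Massart, 1995; Robins et al., 2009), localized as in Kennedy et al. (2024). For $\beta\le\alpha$ we adapt the construction of Kennedy et al. Higher-order terms are removed by moment matching, an idea used by Lepski et al. (1999) and, for variance estimation under random design, by Aronow and Lopatto (2026).

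**Corollary 1.** *Let $\gamma=\infty$ in Assumptions 1–3. Suppose that $\alpha=0$, or that $\alpha\le1$ and $d\ge5$. Then root-$n$ estimation of $\theta(x_0)$ is possible if $\beta>\max\{d/2,\,d^2/(d+6)\}$ and impossible if $\beta$ is smaller than this value.*

For example, take $d=10$ and a Lipschitz propensity score. The CATE condition $\alpha+\beta\ge d/2$ asks for four derivatives of the outcome regressions. The threshold for the CIDE and the CICE is $6.25$.

## 5 Estimating and Testing Heterogeneity with the V-CIDE

Let $\delta_1=\delta_2$, so that the V-CIDE is $\mathcal V=\operatorname{Var}\{\theta(X)\}/c_\delta^2$. McClean et al. (2022) estimate it, and test whether it is zero, when both nuisance errors are $o_{\mathbb P}(n^{-1/4})$. They do not assume a model for the CIDE. When a polynomial working model is correct, we obtain the threshold for both tasks.

**Corollary 2.** *Let Assumptions 1–3 hold with $\gamma=\infty$.*

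*(a) If $\kappa>d/2$, then $\mathcal V$ can be estimated with mean absolute error $O(n^{-1/2})$, uniformly over $\mathcal P$. For each $a>0$ there are $C$ and a test of $\mathcal V=0$ against $\mathcal V\ge C/n$ whose worst-case error probabilities are at most $a$ for large $n$.*

*(b) If $\kappa<d/2$, there is $c>0$ such that the minimax mean absolute error for $\mathcal V$ is at least $n^{-1/2+c}$ for large $n$. For any test of $\mathcal V=0$ against $\mathcal V\ge n^{-1+c}$, the worst-case error probabilities sum to at least $1-o(1)$.*

## 6 Discussion

For derivative and contrast effects given all covariates, smoothness of the effect restricts the propensity score. This allows oracle rates in models where the propensity score itself cannot be estimated uniformly consistently. Its benefit is limited by kinks near $\pi^*$, and (2) gives the extent of that limit.

We have not settled the boundary $\kappa=\kappa_0$ or the exact rate below it. The estimator uses the model parameters, and we make no claim about its efficiency constant. The results do not cover conditioning on a strict subset of the covariates, or projection onto a misspecified working model. In those problems, smoothness of the target does not constrain $\pi$ pointwise.

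## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 10.

Ghisi, M. and Gobbino, M. (2011). Higher order Glaeser inequalities and optimal regularity of roots of real functions. arXiv:1107.2694.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13, 203–210.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *J. Amer. Statist. Assoc.* 114, 645–656.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* 17, 3008–3049.

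Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52, 793–816.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

McClean, A., Branson, Z. and Kennedy, E. H. (2022). Nonparametric estimation of conditional incremental effects. arXiv:2212.03578.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

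Schindl, K., Shen, S. and Kennedy, E. H. (2024). Incremental effects for continuous exposures. arXiv:2409.11967.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

## Appendix A. Proofs for Results in Section 2

Symbols introduced in an appendix are local to it.

**Proof of Lemma 1.** Expanding gives $D(z)=(\sqrt{\delta_1\delta_2}\,z-1+z)^2+c_\delta z(1-z)$. Hence $1-U^2=c_\delta z(1-z)/D$, which proves (1). With $o=z/(1-z)$,
$$U/\sqrt{1-U^2}=\big(\sqrt{\delta_1\delta_2\,o}-1/\sqrt o\big)/\sqrt{c_\delta},$$
so $U'>0$ on $(0,1)$. At the endpoints, $U(0)=-1$, $U(1)=1$ and $1-U^2$ has simple zeros. Thus $U'>0$ there too. ∎

**Proof of Proposition 1.** The choice $\pi\equiv\pi^*$ gives $\theta=1/2$. Alternatively, divide $[0,1]^d$ into $N^d$ equal cubes. On each, independently draw a constant value of $\pi$ from $\{U^{-1}(-1/2),U^{-1}(1/2)\}$, with mean $\pi^*$. Every resulting law has $\theta=3/8$.

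The law of $(A,Y)$ given $X$ is affine in $\pi$. The mixture therefore agrees with the first law whenever the covariates fall in distinct cubes. The total variation distance is at most $n^2N^{-d}$. Let $N\to\infty$ and apply the two-point bound. ∎

## Appendix B. Proofs for Results in Section 3

Throughout, $n$ is large, $\kappa>\kappa_0$ and $\beta\le\min(\gamma,d)$. Put
$$g=\tau-\theta=\tau u^2,\qquad\Theta=\|\theta\|_W.$$
Then $\|g\|_{C^\beta}\lesssim1$ and $|\tau|=|g|+|\theta|$.

We use two standard facts on a cube $E$ of side $w\le1$. If $\|f\|_{C^t}\lesssim1$, Taylor's theorem and equivalence of norms on polynomials give
$$w^{|i|}\|\partial^if\|_E\lesssim\|f\|_E+w^t\quad(|i|<t),\qquad|f(x)-f(y)|\lesssim\|f\|_E\frac{|x-y|}w+w^t.\tag{4}$$
Also, for each $a>0$ there is $c>0$ such that every polynomial $T$ of bounded degree satisfies
$$|\{x\in E:|T(x)|<c\|T\|_E\}|\le a|E|.\tag{5}$$
This follows from compactness of the unit sphere of polynomials, since a nonzero polynomial vanishes on a null set.

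On $W$, the function $\theta$ is within $O(\rho_n)$ of a polynomial $T=\varphi^\top\vartheta$ with $T(x_0)=\theta(x_0)$. The oscillation of $T$ on a block is $O(\|T\|_W/J_1)$. By (5) with $a=1/4$, we can fix $J_1,C_1$ and $c_1>0$ so that one of two cases holds.

- **Small effect:** $\Theta\le C_1\rho_n$. In this case we call every block *good*.
- **Large effect:** $\Theta>C_1\rho_n$, and more than half of the blocks satisfy $\inf_B|\theta|\ge c_1\Theta$. We call those blocks *good*.

Let $e_Q(f)$ be the distance from $f$ to the polynomials of degree at most $M+\lceil\beta\rceil$, in $L_2$ of the uniform law on $Q$. Define
$$b_Q=e_Q(\pi)\{e_Q(m)+\Theta\,e_Q(\pi)\},$$
and write $\operatorname{avg}$ for the average over the bins of $\Omega_B$.

### B.1 Stochastic Error

**Lemma 3.** *For any fixed $J_2,M$ and small enough $c_0$, every block satisfies*
$$\mathbb E\{|\widehat\theta_B-\theta(x_0)|\mid\mathcal D_0\}\lesssim\rho_n+\operatorname{avg}b_Q.$$

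**Proof.** Condition on $\mathcal D_0$. We first show that, for $f\in\{\pi,m\}$ and any fixed bounded function $w$,
$$\mathbb E\Big|h^{-d}\int_{\Omega_B}w(\pi-\widehat\pi)(f-\widetilde f)\,dP\Big|\lesssim\|w\|_W\{\rho_n+\operatorname{avg}e_Q(\pi)e_Q(f)\}.\tag{6}$$

The eigenvalue check makes all fits uniformly bounded. Given the covariates of $\mathcal D_1$ and $\mathcal D_2$, the fits are independent across bins and samples, and have pointwise variance $O\{1/(n|Q|)\}$. Each bin's integral thus has conditional variance $O(\|w\|_W^2|Q|/n)$. The normalized sum has conditional variance $O(\|w\|_W^2\rho_n^2)$.

Its conditional mean is obtained by replacing the fits with the empirical projections $\Pi_1\pi$ and $\Pi_2f$. By Bernstein's inequality, an eigenvalue check fails with probability $O(n^{-2})$. When it succeeds, $\Pi_j$ reproduces each polynomial $T'$ of the fitted degree, and
$$\frac1{|Q|}\int_Q\{\Pi_j(f-T')\}^2\le\frac{2L}{n|Q|}\sum_{X_i\in Q}(f-T')^2(X_i).$$
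Hence $\mathbb E\,|Q|^{-1}\int_Q(f-\Pi_jf)^2\lesssim e_Q(f)^2+n^{-2}$. The Cauchy–Schwarz inequality proves (6).

Given $X$ and the training samples, direct calculation gives
$$\mathbb E\widehat N=\theta D(\pi)+c_\delta(\pi-\widehat\pi)(m-\widetilde m),$$
$$\mathbb E\widehat T=D(\pi)-(\delta_1-1)(\delta_2-1)(\pi-\widehat\pi)(\pi-\widetilde\pi).$$
The normalized averages over $\mathcal D_3$ have conditional variance $O(\rho_n^2)$. Set $\Sigma_B=h^{-d}\int_{\Omega_B}\varphi\varphi^\top D(\pi)\,dP$. Then (6) yields
$$\mathbb E\big|h^{-d}\mathbb P_n\{1_{\Omega_B}\varphi(\widehat N-\widehat T\varphi^\top\vartheta)\}\big|\lesssim\rho_n+\operatorname{avg}b_Q,$$
$$\mathbb E\|\widehat\Sigma_B-\Sigma_B\|\lesssim\rho_n+\operatorname{avg}e_Q(\pi)^2.$$

The set $\Omega_B$ fills a fixed fraction of $W$. By (5), we can choose $c_0$ so that $\lambda_{\min}(\Sigma_B)\ge2c_0$ for every possible selection. When $\lambda_{\min}(\widehat\Sigma_B)\ge c_0$, the first bound controls the error. Otherwise the error is at most $\Theta$, and Markov's inequality with the second bound controls the probability. Both contributions are $O(\rho_n+\operatorname{avg}b_Q)$. ∎

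### B.2 Singular Points

Let $R=rn^\iota$, with $\iota>0$ small enough that
$$R/\ell\to0,\qquad R^{d/(\beta+d)}\le h,\qquad R^\kappa\log^4n\le\rho_n.$$
This is possible because $0<\beta\le\gamma$ and $\kappa>\kappa_0$. Fix $M\ge\max(\alpha,1/\iota)$. Define
$$t(x)=\max\big\{R^\beta,\ R^{|i|}|\partial^ig(x)|:2\le|i|<\beta\big\}.$$
For $|y-x|\le R$, Taylor's theorem gives
$$|g(y)-g(x)-\nabla g(x)\cdot(y-x)|+R|\nabla g(y)-\nabla g(x)|\lesssim t(x).\tag{7}$$
Here and below, gradient terms are omitted when $\beta\le1$.

For a large constant $C_2$, call $x$ *singular* if
$$|g(x)|+R|\nabla g(x)|\le C_2t(x).$$
Call a bin singular if all its points are singular. The following estimate is in the spirit of the weak-type bounds for roots in Ghisi and Gobbino (2011).

**Lemma 4.** *Let $\beta>\max(2,2\alpha)$ and $\Lambda=R^{2+(\beta-2)s}$. For every block,*
$$\frac1{|B|}\int_B\min\{t(x),\Lambda\}\,1(x\text{ singular})\,dx\lesssim R^\kappa\log n.$$

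**Proof.** Fix $\lambda\ge R^\beta$, and consider singular points with $\lambda<t(x)\le2\lambda$. Split them according to a multi-index $i$ attaining $t(x)$. Put $j=|i|\ge2$ and write $\partial^ig=\partial_kF$, where $F$ is a derivative of $g$ of order $j-1$. With $\sigma=\lambda R^{-j}$, these points satisfy
$$|\partial_kF|>\sigma,\qquad|F|\lesssim R\sigma.$$
The second bound follows from singularity if $j=2$, and from the definition of $t$ if $j\ge3$.

Restrict to a line in direction $k$. On an interval of length $c\sigma^{1/(\beta-j)}$, with $c$ small, $F'$ is within $\sigma/4$ of a polynomial $T'$ of bounded degree. Our points lie in $\{|T'|>\sigma/2\}$, which consists of a bounded number of intervals. On each of them, $F$ is monotone with $|F'|\ge\sigma/4$. Our points therefore occupy length $O(R)$ in the original interval.

Summing over intervals, and integrating over lines, shows that the fraction of $B$ occupied by singular points with $\lambda<t\le2\lambda$ is at most a constant times
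$$R/h+\max_{2\le j<\beta}(R^\beta/\lambda)^{1/(\beta-j)}\le R^{1-s}+(R^\beta/\lambda)^{1/(\beta-2)}.$$

Multiply this by $\min(\lambda,\Lambda)$. The first product is at most $\Lambda R^{1-s}=R^{3+(\beta-3)s}$. The second is at most $R^\beta$ if $\beta\le3$. If $\beta>3$, it is largest at $\lambda=\Lambda$, where it equals $R^{3+(\beta-3)s}$.

Under the hypothesis, $s<1$ and $\kappa=\min\{\beta,3+(\beta-3)s\}$. Sum over the $O(\log n)$ dyadic values of $\lambda$, and add $R^\beta$ for the points with $t=R^\beta$. ∎

### B.3 Approximation Error

Let $\pi_S=\mathbb P(A=1\mid X\in S)$. Let $\mathcal E$ be the event that every subcell satisfies
$$|\widehat\pi_S-\pi_S|\le\eta\sqrt{\pi_S(1-\pi_S)}+\eta^2.$$
Since $n\ell^d\eta^2\asymp\log^2n$, Bernstein's inequality, applied to the counts and then to the treated fractions, gives $\mathbb P(\mathcal E^c)=O(1/n)$.

**Lemma 5.** *If $J_2$ is a large enough constant, then on $\mathcal E$ every good block satisfies $\operatorname{avg}b_Q\lesssim\rho_n$.*

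**Proof.** Let $\bar e_Q$ be the analogue of $e_Q(\pi)$ for degree $M$. Then $e_Q(\pi)\le\bar e_Q\le1$ and $\bar e_Q\lesssim r^\alpha$. In $m=\mu_0+\pi\tau$, replace $\pi$ by its best approximation of degree $M$, and replace $\mu_0,\tau$ by Taylor polynomials. This gives $e_Q(m)\lesssim r^\beta+\|\tau\|_Q\bar e_Q$. Thus
$$b_Q\lesssim r^{\alpha+\beta}+a_Q,\qquad a_Q:=(\|\tau\|_Q+\Theta)\bar e_Q^2\lesssim r^{2\alpha}.\tag{8}$$
This proves the lemma if $\beta\le2\alpha$.

Assume from now on that $\beta>2\alpha$, so $\kappa\le\beta$. Since $R/\ell\to0$, the ball of radius $R$ around any retained point lies inside its cell.

*Step 1: nonsingular bins, small effect.* Suppose $u(y)=0$ for some $y\in Q$. Then $g(y)=0$. If $\beta>1$, also $\nabla g(y)=0$. Indeed, if $\tau(y)\ne0$, then $y$ is a local extremum of $g$. If $\tau(y)=0$, continuity of $u$ gives $|g(y')|\lesssim|y'-y|u(y')^2=o(|y'-y|)$. By (7), every point of $Q$ is then singular, provided $C_2$ is large.

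So $u$ has one sign on a nonsingular bin. If $u<0$, then $\pi\lesssim1-u^2$, and hence $|m-\mu_0|\lesssim\Theta$. If $u>0$, then similarly $|m-\mu_1|\lesssim\Theta$. In both cases $b_Q\lesssim r^\beta+\Theta\lesssim\rho_n$.

*Step 2: nonsingular bins, large effect.* The effect has one sign on $B$, which we may take to be positive. Then $g\ge0$ on $B$. Let $x\in Q$ be nonsingular. Nonnegativity and (7) give $R|\nabla g(x)|\le g(x)+Ct(x)$, as in Glaeser (1963). For large $C_2$, it follows that
$$g(x)\ge t(x)\ge R^\beta,\qquad R|\nabla g(x)|\lesssim g(x).$$

Write the Taylor polynomials of $g$ and $\theta$ at $x$, of degree below $\beta$, as $g(x)T_1(z)$ and $\theta(x)T_2(z)$, with $z=(y-x)/R$. Both $T_j$ equal one at zero and have bounded coefficients. For $T_2$, this follows from (4) on $W$ and $\theta(x)\gtrsim\Theta+\rho_n$, or from equivalence of norms when $\gamma=\infty$.

With $w=u(x)^2\in[0,1]$, set
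$$\widetilde u=u(x)\sqrt{\frac{T_1}{wT_1+(1-w)T_2}}.$$
On a fixed ball around $z=0$, this function takes values in $[-1,1]$, and its derivatives of each order are uniformly bounded. Hence $U^{-1}(\widetilde u)$ is within $O\{(r/R)^M\}=O(1/n)$ of a polynomial of degree $M$ on $Q$.

On $Q$ we have $g\asymp g(x)>0$ and $\tau\asymp\tau(x)$. By continuity, $u$ and $\widetilde u$ have the same sign there. Therefore
$$|u-\widetilde u|^2\le|u^2-\widetilde u^2|\lesssim r^\beta/\tau(x).$$
Since $\Theta\lesssim\tau(x)$, we obtain $a_Q\lesssim r^\beta+n^{-2}\lesssim\rho_n$.

*Step 3: singular bins.* By (7), $\|g\|_Q\lesssim t(x)$ for every $x\in Q$. Also $a_Q\le\|g\|_Q+2\Theta\bar e_Q^2$. The last term is $O(\rho_n)$ for a small effect. For a large effect, it is at most a constant times $\Theta\|u\|_Q^2\lesssim\|g\|_Q$. With (8), this gives
$$a_Q\lesssim\rho_n+\min\{t(x),r^{2\alpha}\}\qquad(x\in Q).\tag{9}$$
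If $\beta\le2$, then $t=R^\beta$ and we are done. If $\beta>2$ and $s=2(\alpha-1)/(\beta-2)$, then $\Lambda=R^{2\alpha}$. Lemma 4 finishes the proof, since $|\Omega_B|\asymp|B|$.

*Step 4: the selection.* It remains to treat $\beta>2$ and $s=d/(\beta+d)$. Here $s\ge1/2$ and $\ell\lesssim R^s$. Fix a cell of $B$. Let $G$ be the supremum of $|g|$ on it, and let $S$ be its retained subcell. By (4),
$$t\lesssim(R/\ell)^2(G+\ell^\beta)\quad\text{on the cell}.\tag{10}$$
In cells with $G\le\eta^2\log n$, this gives $t\lesssim\Lambda\log^3n$. By (9) and Lemma 4, their singular bins contribute $O(\rho_n+R^\kappa\log^4n)=O(\rho_n)$ to the average.

Now let $G>\eta^2\log n$. By (4), $g$ changes by at most $CG/J_2+o(G)$ within a subcell or between adjacent subcells. For large $J_2$, some candidate $S'$ therefore has $|g|\ge G/2$ throughout.

By continuity, every subcell $S''$ contains a point $x_{S''}$ with $\pi(x_{S''})=\pi_{S''}$. On $\mathcal E$, replacing $\widehat\pi_{S''}$ by $\pi_{S''}$ changes the numerator and denominator of $\mathcal J$ by bounded factors. This uses that $U$ is Lipschitz and $1-U(z)^2\asymp z(1-z)$. Wherever $\tau\ne0$,
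$$\mathcal J(\pi)=\frac{|g|+\eta^2|\tau|}{|\theta|+\eta^2|\tau|}.$$
Comparing $S$ with $S'$ now gives
$$\mathcal J(\pi_S)\gtrsim\mathcal J(\pi_{S'})\ge\frac G{4\Theta+\eta^2G},\tag{11}$$
with a constant that does not depend on $J_2$.

Because $\mathcal J\le2/(1-U^2)$, the mean of $\bar e_Q^2$ over the bins of $S$ is at most
$$\frac1{|S|}\int_S(\pi-\pi_S)^2\lesssim\pi_S(1-\pi_S)\lesssim\min(1,\ \Theta/G+\eta^2).\tag{12}$$
There are three possibilities.

- Suppose $\Theta\le\eta^2G$. On singular bins, $\|\tau\|_Q+\Theta\lesssim R^2+\eta^2$. By (12), they contribute $O(R^2\eta^2+\eta^4)$ to the mean of $a_Q$ over $S$. This is $O(R^\kappa\log^4n)$, since $2+s\beta\ge3+(\beta-3)s\ge\kappa$ and $2s\beta\ge\beta\ge\kappa$.

- Suppose $\eta^2G<\Theta\le C_1\rho_n$. By (12), the mean of $a_Q$ over $S$ is at most a constant times $(G+\Theta)\min(1,\Theta/G)\lesssim\rho_n$.

- Suppose $\Theta>\max(\eta^2G,C_1\rho_n)$. Then $|\theta(x_S)|\ge c_1\Theta$ and $\eta^2|\tau|=o(G)$. So (11) gives $|g(x_S)|\ge cG$, with $c$ independent of $J_2$. For large $J_2$, we get $|g|\ge cG/2$ on $S$. But $t=o(G)$ by (10), so $S$ has no singular points.

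Every contribution is $O(\rho_n)$. ∎

**Proof of Theorem 1.** Each $b_Q$ is bounded, and $\mathbb P(\mathcal E^c)=O(1/n)$. Lemmas 3 and 5 give $\mathbb E|\widehat\theta_B-\theta(x_0)|\lesssim\rho_n$ for each good block. More than half of the blocks are good, so the error of the median is at most the sum of their errors. The number of blocks is fixed. ∎

## Appendix C. Proofs for Results in Section 4

### C.1 Proof of Lemma 2

We use three properties of the Bessel function $K_1$ (DLMF 10.31.1, 10.40.2 and 10.32.11):

- $zK_1(z)=A_1(z^2)+A_2(z^2)\log z$ for entire functions $A_1,A_2$.
- $K_1(z)$ is asymptotic to a positive multiple of $z^{-1/2}e^{-z}$ as $z\to\infty$.
- For $a,\xi>0$, $\ \int_{\mathbb R}e^{-i\xi y}a^2(y^2+a^2)^{-3/2}\,dy=2a\xi K_1(a\xi)$.

Put $G(z)=\{zK_1(z)\}^2$, so that $G(z)\lesssim e^{-z}$ for $z>0$.

*Step 1: mixing over the width of the kink.* We construct a finite signed measure $\zeta$ on $[1,\infty)$ such that
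$$S(\xi)=\xi^{-4}\int G(a\xi)\,\zeta(da)\quad\text{satisfies}\quad S(\xi)=O(\xi^d)\text{ as }\xi\to0,\qquad\int_0^\infty S=1.$$
Any such $S$ decays exponentially at infinity.

Let $\mathsf Df(z)=f(2z)$. The operator $(I-4^{-j}\mathsf D)^3$ annihilates $z^{2j}\log^iz$ for $i=0,1,2$. Start with the finitely supported $\zeta$ representing $\prod_{j=0}^{d+2}(I-4^{-j}\mathsf D)^3$. The expansion of $G$ at zero gives $S=O(\xi^d)$. Also $S\not\equiv0$, because the term with $a=1$ dominates at infinity. The Mellin transform $\mathcal M(z)=\int_0^\infty\xi^zS(\xi)\,d\xi$ is thus analytic on $\operatorname{Re}z>-1$ and not identically zero.

If $\mathcal M(0)=0$, replace $S$ by
$$S_1(\xi)=\int_1^\infty S(b\xi)\,db=-\frac1\xi\int_0^\xi S.$$
This is again $O(\xi^d)$. It has the required form, with $\zeta$ replaced by the image of the finite measure $\zeta(da)\,b^{-4}db$ under $(a,b)\mapsto ab$. By Fubini's theorem, its Mellin transform is $\mathcal M(z)/z$. The zero of $\mathcal M$ has finite order, so finitely many repetitions give $\int S\ne0$. Normalize $\zeta$.

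Define $\phi(y)=\int_0^\infty\cos(\xi y)S(\xi)\,d\xi$. Then $\phi(0)=1$.

*Step 2: mixing over the location.* Let $T=\sqrt d+2$. For symmetric kernels in $(y,y')\in[-T+1,T-1]^2$, write $\equiv$ when their difference has derivatives of each order bounded uniformly in $a$ and $\varrho$.

For $0<a\le1$, let $w_a(y)=\sqrt{y^2+a^2}$. Let $f_a$ be $w_a$ times a fixed smooth, even, compactly supported function equal to one on $[-2T,2T]$. When $|z|>T$, both $|y-z|$ and $|y'-z|$ are at least one. Hence
$$\int_{-T}^Tw_a(y-z)w_a(y'-z)\,dz\equiv\int_{\mathbb R}f_a(y-z)f_a(y'-z)\,dz.$$

We have $w_a''=a^2(y^2+a^2)^{-3/2}$. The difference $f_a''-w_a''$ and each of its derivatives are integrable, uniformly in $a$. So, for $\xi\ge1$ and every $N$, the Fourier transform satisfies
$$\widehat f_a(\xi)^2=4\xi^{-4}G(a\xi)+O(\xi^{-N}).$$
It is bounded for $\xi\le1$. By Plancherel's theorem, there is an absolute constant $c_*>0$ with
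$$c_*\int_{-T}^Tw_a(y-z)w_a(y'-z)\,dz\equiv\int_1^\infty\cos\{\xi(y-y')\}\,\xi^{-4}G(a\xi)\,d\xi.$$

Set $a=\varrho b$ and integrate against $\zeta(db)$ over $b\le1/\varrho$. On the right, adding the range $b>1/\varrho$ changes the integrand by $O(e^{-\xi})$, which preserves $\equiv$. The resulting spectral density is $\varrho^4S(\varrho\xi)$. It is bounded, so we may also add the range $0<\xi<1$. The right side is therefore equivalent to
$$\varrho^3\phi\{(y-y')/\varrho\}.$$

*Step 3: removing the smooth remainder.* Multiply the remainder kernel by a symmetric cutoff equal to one on $[-\sqrt d,\sqrt d]^2$, and expand it in a real Fourier series. Its coefficients decay faster than any power, uniformly in $\varrho$. Use
$$f\otimes f'+f'\otimes f=\tfrac12\{(f+f')^{\otimes2}-(f-f')^{\otimes2}\}$$
for pairs $f,f'$ of basis functions, and normalize each function in $C^q$. This writes the remainder as a signed mixture of kernels $w\otimes w$, with $\|w\|_{C^q}\le1$ and bounded total variation.

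Subtracting it represents $\varrho^3\phi\{(y-y')/\varrho\}$ exactly on $[-\sqrt d,\sqrt d]^2$. Each function used is either bounded in $C^q$ or has the form $w_a(\cdot-z)$ with $\varrho\le a\le1$ and $|z|\le T$. In the latter case, its square is a quadratic with bounded coefficients, and its $j$th derivative is $O(\varrho^{1-j})$ for $j\ge1$. Interpolation gives the stated Hölder bounds.

*Step 4: mixing over the direction.* Put $v(x)=w(e\cdot x)$, with $e$ uniform on the unit sphere. The required identity holds with $\Phi(x)=\mathbb E_e\phi(e\cdot x)$. In polar coordinates, $\Phi$ is the Fourier transform of a multiple of $S(|\xi|)|\xi|^{1-d}$. This function belongs to $L_1\cap L_2(\mathbb R^d)$ by Step 1. Hence $\Phi$ is continuous and square integrable, and $\Phi(0)=1$. ∎

### C.2 Proof of Theorem 2

By (3), $\beta<\gamma$. Let $X$ be uniform and $Y\in\{-1,1\}$. Let $\theta_0$ be either $1/2$ or $1/2+x_1/4$; the second choice is needed for Corollary 2.

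*Step 1: local coordinates.* Parametrize the law of $(A,Y)$ given $X=x$ by $w=(u,\mu_0)$ and $\theta$, through $\pi=U^{-1}(u)$ and $\tau=\theta/(1-u^2)$. Its mass function is
$$\pi^a(1-\pi)^{1-a}\{1+y(\mu_0+a\tau)\}/2.$$
Let $P_*$ be the law with $w=0$ and $\theta=\theta_0$. Write $1+F(w,\theta)$ for the conditional likelihood ratio to $P_*$. Then $F$ has conditional mean zero under $P_*$, and it is smooth near $(0,\theta_0)$, uniformly in $(x,a,y)$.

The mass function is affine in $(\pi,\ \mu_0+\pi\tau,\ \pi\mu_0+\pi\tau)$. At the base point, $\partial_u\tau=0$ and $\partial_u^2\tau=2\theta_0$. Differentiating these three coordinates gives
$$F_{uu}=a_1F_u+2\theta_0F_\theta,\qquad F_{u\mu}=a_2(F_\theta-\pi^*F_\mu).\tag{13}$$
Here subscripts denote derivatives at the base point, and
$$a_1=\frac{(U^{-1})''(0)}{(U^{-1})'(0)},\qquad a_2=\frac{(U^{-1})'(0)}{\pi^*(1-\pi^*)}>0.$$
Thus a second moment of the nuisance functions can imitate a change in $\theta$.

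*Step 2: scales.* Fix an integer $q>\max(\alpha,\beta,1)$. For a small $\iota>0$, put $r=n^{-(1+\iota)/d}$ and $\omega=n^{-\iota}$. Use the following parameters.

| Case | Range | $\ell$ | $\epsilon$ | Other | $\Delta_0$ |
|---|---|---|---|---|---|
| I | $\beta\le\alpha$ | $r$ | $\omega^qr^\beta$ | $\epsilon'=\omega^qr^\alpha$ | $\epsilon\epsilon'$ |
| II | $\alpha<\beta\le\max(2\alpha,3)$ | $r$ | $\omega^qr^{\kappa/2}$ | $\varrho=1$ | $\epsilon^2$ |
| III | $\beta>\max(2\alpha,3)$ | $r^s$ | $\omega^q\ell^{\beta/2}$ | $\varrho=r/\ell$ | $\epsilon^2\varrho^3$ |

Round $\ell$ so that $1/\ell$ is an integer, which affects only constants. In all cases $\Delta_0\asymp\omega^{2q}r^\kappa$. Since $\kappa<\kappa_0$, we can fix $\iota$ so that $\Delta_0/\rho_n$ grows as a positive power of $n$.

Put $\sigma=(1+n\ell^d)\epsilon^2$. We have $nr^d=n^{-\iota}$ and $\ell\lesssim r^{d/(\beta+d)}$. In particular, $n\ell^{d+\beta}\lesssim n^{-\iota}$. Together with $\beta<\gamma$, this shows that, for some $c_2>0$,
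$$\omega+(\ell/h)^2+\sigma+nr^d\lesssim n^{-c_2}.\tag{14}$$
Fix $K\ge3$ so that $\ell^{-d}\sigma^{K+1}\to0$.

*Step 3: a signed measure on one cell.* Partition $[0,1]^d$ into cells of side $\ell$. Take a smooth $\chi:[0,1]^d\to[0,1]$, compactly supported in the open cube and equal to one outside a set of volume $O(\omega)$, with $\|\chi\|_{C^t}\lesssim\omega^{-t}$ for $t\le q$. In Case III take $\Xi$ from Lemma 2. In Case II let $\Xi$ be the point mass at $v\equiv1$. We rescale $\chi$ and $v$ to each cell.

By Vandermonde inversion, there are finitely supported signed measures $\lambda_1,\lambda_2$ on $[-1,1]$ with $\int t^k\,d\lambda_j=1(k=j)$ for $0\le k\le K$. Define a signed measure $\nu$ on functions $w$ as follows.

- In Case I, $\nu=a_2^{-1}\nu_1+\pi^*\epsilon'\nu_2$. Here $\nu_1$ is the image of $\lambda_1\otimes\lambda_1$ under $(t,t')\mapsto(\epsilon't\chi,\epsilon t'\chi)$, and $\nu_2$ is the image of $\lambda_1$ under $t\mapsto(0,\epsilon t\chi^2)$.
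- In Cases II and III, $\nu=2\nu_1-a_1\epsilon\varrho^3\nu_2$. Here $\nu_1$ is the image of $\lambda_2\otimes\Xi$ under $(t,v)\mapsto(\epsilon t\chi v,0)$, and $\nu_2$ is the image of $\lambda_1$ under $t\mapsto(\epsilon t\chi^2,0)$.

The measure $\nu$ has mass zero and bounded total variation, and $|w|\lesssim\epsilon$ on its support. Set $c(x)=1$ in Case I and $c(x)=2\theta_0(x)$ otherwise.

Expand $F(w,\theta_0)^{\otimes k}$ in $w$ to degree $K$. The measure $\nu_1$ retains only terms of degree two, and $\nu_2$ only terms of degree one. By (13),
$$\int F(w,\theta_0)^{\otimes k}\,d\nu=O(\epsilon^{K+1})+\begin{cases}\Delta_0\,c\,\chi^2F_\theta,&k=1,\\ \Delta_0\,\Psi,&k=2,\\ 0,&3\le k\le K.\end{cases}\tag{15}$$
In Cases I and II, $\Psi$ is bounded. In Case III, $|\Psi|\lesssim|\Phi\{(x-x')/r\}|$ by Lemma 2. In every case,
$$\|\Psi\|^2\lesssim\ell^dr^d.\tag{16}$$
Here and below, the norm of a function of $k$ observations is its $L_2(P_*^k)$ norm, with all $k$ covariates restricted to the cell.

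*Step 4: the priors.* Let $\Delta=n^{\iota_1}\rho_n$, with $\iota_1>0$ small enough that $\Delta/\Delta_0\to0$. Then $\Delta\le\epsilon$ for large $n$.

If $\gamma<\infty$, put $h_1=C\Delta^{1/\gamma}$ with $C$ large, and let $\psi(x)=\psi_0\{(x-x_0)/h_1\}$. Here $\psi_0$ is smooth and compactly supported, with $0\le\psi_0\le1$ and $\psi_0(0)=1$. If $\gamma=\infty$, put $h_1=1$ and $\psi(x)=(1+x_1)/2$.

Let $\psi_j\in[0,1]$ be the value of $\psi/c$ at the center of cell $j$. Put $\nu'=(\Delta/\Delta_0)\nu$. Let $\nu_0$ be the probability measure consisting of $|\nu'|$ and an atom at $w=0$ carrying the remaining mass. Draw $w$ independently across cells under two hypotheses:
$$H_0:\ \theta=\theta_0,\quad w\sim\nu_0+\psi_j\nu';\qquad\qquad H_1:\ \theta=\theta_1:=\theta_0+\Delta\psi,\quad w\sim\nu_0.$$
Both are probability measures, and both give mass at least $1/2$ to $w=0$ for large $n$.

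We check that the resulting laws belong to $\mathcal P$. The perturbations vanish near cell boundaries, so joining cells changes Hölder norms only by a constant factor.

In Case I, $\|u\|_{C^\alpha}$ and $\|\mu_0\|_{C^\beta}$ tend to zero. So does $\|u^2\|_{C^\beta}$, because $\beta\le\alpha$. In Cases II and III,
$$\|u^2\|_{C^\beta}\lesssim\epsilon^2(\omega\ell)^{-\beta}\to0,\qquad\|u\|_{C^\alpha}\lesssim\epsilon(\omega\ell)^{-\alpha}\varrho^{-(\alpha-1)_+}\to0,$$
where $C^0$ means the sup norm. For Case III with $\alpha>1$, the second bound is of order $\omega^{q-\alpha}r^{s(\beta-2)/2-(\alpha-1)}$. The exponent of $r$ is nonnegative by the definition of $s$.

Finally, $\|\Delta\psi\|_{C^\beta}\to0$, and $\theta_1$ satisfies Assumption 3. Composition with smooth functions now gives the required bounds on $\pi=U^{-1}(u)$ and $\mu_1=\mu_0+\theta/(1-u^2)$. Moreover, $\pi\to\pi^*$ uniformly.

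*Step 5: distance between the mixtures.* For cell $j$, define
$$\Gamma_{jk}=\int\{F(w,\theta_1)^{\otimes k}-F(w,\theta_0)^{\otimes k}\}\,d\nu_0-\psi_j\int F(w,\theta_0)^{\otimes k}\,d\nu'.$$
Given all covariates, both mixtures factor over cells. In one cell, let $L_0,L_1$ be their likelihood ratios to $P_*$. Since $L_0\ge1/2$, the squared Hellinger distance in that cell is at most $2\mathbb E_*(L_1-L_0)^2$.

Expand the products $\prod(1+F)$ over subsets of observations. Different subsets give orthogonal terms, because $F$ has conditional mean zero. Summing over cells and averaging over covariates bounds the squared Hellinger distance between the full mixtures by
$$H^2\le2\sum_j\sum_{k\ge1}\frac{n^k}{k!}\|\Gamma_{jk}\|^2.\tag{17}$$

For $k=1$, the first integral in $\Gamma_{j1}$ equals $\Delta\psi F_\theta+O(\Delta\epsilon)$. Also $|\psi-\psi_jc|\lesssim\ell/h$ on the cell. By (15),
$$\|\Gamma_{j1}\|^2\lesssim\ell^d\big[\Delta^2\{\omega+(\ell/h)^2+\epsilon^2\}+\epsilon^{2K+2}\big].$$
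For $k\ge2$, telescoping bounds the first integral by $C^k\Delta\epsilon^{k-1}$. For the second integral, use (15) and (16) when $k\le K$, and $|F|\lesssim\epsilon$ when $k>K$. This gives
$$\|\Gamma_{jk}\|^2\le C^k\ell^{dk}\big\{\Delta^2\epsilon^{2k-2}+\epsilon^{2\max(k,K+1)}\big\}+C\,1(k=2)\,\Delta^2\ell^dr^d.$$

Only the $O\{(h_1/\ell)^d\}$ cells meeting the support of $\psi$ contribute to (17). Therefore
$$H^2\lesssim nh_1^d\Delta^2\{\omega+(\ell/h)^2+\sigma+nr^d\}+\ell^{-d}\sigma^{K+1}.$$
We have $nh_1^d\Delta^2\asymp n^{(2+d/\gamma)\iota_1}$. By (14) and the choice of $K$, taking $\iota_1$ small gives $H^2\to0$.

The two mixtures thus have total variation distance tending to zero, while their values of $\theta(x_0)$ differ by at least $\Delta/2$. The two-point bound gives minimax risk at least $\{1-o(1)\}\Delta/4$. Take $c=\iota_1/2$. ∎

### C.3 Proof of Corollary 1

If $\beta\le2\alpha$, the hypotheses give $\kappa\le2<d/2$, and $\beta$ is below the stated threshold. Otherwise, $\kappa=\beta$ for $\beta\le3$, and $\kappa=\beta(d+3)/(\beta+d)$ for $\beta>3$. This function is strictly increasing. It equals $d/2$ at $\beta=d/2$ if $d\le6$, and at $\beta=d^2/(d+6)$ if $d>6$. Apply Theorems 1 and 2. ∎

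## Appendix D. Proofs for Results in Section 5

**Proof of Corollary 2.** (a) Apply Theorem 1 at a fixed finite set of points that determines polynomials of degree at most $p$. This estimates the vector $\vartheta$ of nonconstant coefficients of $\theta$ with mean error $O(n^{-1/2})$. Since $|\theta|\le2L$, we may truncate the estimate to a fixed ball.

We have $c_\delta^2\mathcal V=\vartheta^\top\Gamma\vartheta$, where $\Gamma$ is the covariance matrix of the nonconstant monomials in $X$. Substituting $\widehat\vartheta$ and the sample covariance matrix gives the estimation claim.

By Assumption 1, the eigenvalues of $\Gamma$ are bounded above and below, so $\mathcal V\asymp|\vartheta|^2$. Reject when $|\widehat\vartheta|>C'/\sqrt n$. Markov's inequality bounds both error probabilities by $a$ when $C'$, and then $C$, are large enough.

(b) Use the priors of Appendix C.2, with $\psi=(1+x_1)/2$ and $\Delta=n^{-1/2+\iota_1}$. If $\theta_0=1/2+x_1/4$, their values of $\mathcal V$ differ by order $\Delta$, which gives the estimation bound. If $\theta_0=1/2$, then $\mathcal V=0$ under $H_0$ and $\mathcal V\asymp\Delta^2$ under $H_1$. The total variation distance tends to zero, which gives the testing bound. Both claims hold with $c=\iota_1/2$. ∎
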